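# A UNIVERSAL MODULUS OF CONTINUITY IN MEASURE FOR THE DIRECTIONS OF NON-LIPSCHITZ PSEUDO-MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality, single-level or bilevel, depends on its mapping $A$ only through the direction $u=A/\|A\|$. We prove that pseudo-monotonicity alone makes this direction regular. Let $A$ be any pseudo-monotone mapping on a convex subset of $\mathbb R^d$, continuous or not, and let $X$ be a random point of that set whose density has total variation $V$. Then $u$ oscillates by more than $\delta$ on the ball of radius $r$ about $X$ with probability at most $KrV/\delta^2$, where $K$ is an absolute constant. Examples show that this order is optimal. On bounded open convex sets it follows that $u$ has fractional derivatives in $L^2$ of every order below $1/2$, and the threshold $1/2$ is sharp. We also bound the Armijo step for $u$ at a random point without any modulus of continuity, and give a weighted Gaussian version for continuous mappings on separable Hilbert spaces. Finally, for nowhere vanishing pseudo-monotone mappings on a cube of dimension $d\ge2$, we show that $N$ evaluations determine $u$ in $L^1$ with optimal error of order $N^{-1/(d+1)}$.

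**Key Words and Phrases:** Pseudo-monotone mapping, non-Lipschitz mapping, variational inequality, Armijo line search, modulus of continuity, fractional Sobolev space.

**2020 Mathematics Subject Classification:** 47H05, 49J40, 46E35, 26B25, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,F:H\to H$. We write $VI(C,A)$ for the solution set of the problem

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,z-x^*\rangle\ge0,\quad\forall z\in C. \tag{VIP}$$

The corresponding bilevel problem is

$$\text{find } p\in VI(C,A) \text{ such that } \langle Fp,y-p\rangle\ge0,\quad\forall y\in VI(C,A). \tag{BVIP}$$

The step size of a projection method for these problems is limited by how fast $A$ varies. The extragradient method of Korpelevich [10] needs a Lipschitz constant of $A$. The inertial method of Tan, Liu and Qin [16] for the (BVIP) needs such a constant to exist, though not to be known. Luo, Fan and Li [13] removed the Lipschitz condition by using the line search of Thong, Shehu and Iyiola [17]. At the current point $w$, they accept the first $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which

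$$y=P_C(w-\lambda Aw)\quad\text{satisfies}\quad \lambda\langle Aw-Ay,w-y\rangle\le\mu\|w-y\|^2. \tag{1.1}$$

Their algorithm converges strongly when $F$ is Lipschitz continuous and strongly monotone, the (VIP) is solvable, and $A$ is pseudo-monotone, uniformly continuous and sequentially weakly continuous.

These hypotheses give no bound on the accepted step, because the modulus of continuity of $A$ may be arbitrarily bad. Quantitative work on non-Lipschitz problems usually assumes a modulus, for example a Hölder condition [4].

For monotone mappings on $\mathbb R^d$, much regularity comes for free. They are continuous outside countably many Lipschitz hypersurfaces [18], differentiable almost everywhere [14], and locally of bounded variation [1]. Nothing similar can hold for a mapping that is pseudo-monotone in the sense of Karamardian [9], since it may be multiplied by any positive function, even a nonmeasurable one.

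Such a multiplication changes neither the (VIP) nor the (BVIP), so the relevant object is the direction $u=A/\|A\|$. The closest published results that we know are qualitative: quasiconvex functions are differentiable almost everywhere (see Crouzeix [5]), and Aussel and Eberhard [3] studied dense sets on which a set-valued quasi-monotone mapping has a single direction. This suggests the following question.

**When Lipschitz continuity is dropped, how much quantitative continuity does pseudo-monotonicity itself supply?**

We show that it supplies a square-root modulus in measure. Our contributions are the following.

(1) For every pseudo-monotone mapping on a convex subset of $\mathbb R^d$, and every random point $X$ of that set whose density has total variation $V$,
$$\mathbb P\big(u\text{ oscillates by more than }\delta\text{ on }B(X,r)\big)\le K\,\frac{rV}{\delta^2}.$$
The constant $K$ is independent of the mapping and of the dimension (Theorem 3.7).

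(2) We deduce Hölder estimates outside small sets, fractional Sobolev regularity and compactness of the class of directions. We also bound the step accepted by (1.1) when the rule is applied to $u$ at a random point. For continuous mappings, a weighted form of the estimate passes to separable Hilbert spaces.

(3) For nowhere vanishing mappings on a cube of dimension $d\ge2$, the optimal $L^1$ error in recovering $u$ from $N$ evaluations has order $N^{-1/(d+1)}$ (Theorem 3.13). This is the rate for Lipschitz functions of $d+1$ variables [15].

(4) We show that the estimate in (1) is sharp. We also construct a uniformly continuous pseudo-monotone mapping of the plane, no continuous positive multiple of which is Lipschitz continuous or monotone on any open set.

The proofs use only the signs of $\langle Ax,\xi\rangle$. Describing a vector field by such signs is borrowed from kinetic formulations of conservation laws and of the eikonal equation [12, 8]. For gradients of convex Lipschitz functions, near constancy around a random point was exploited by Lee, Sidford and Vempala [11]. Their argument rests on the Hessian, which is unavailable here.

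Section 2 collects definitions and standard facts. Section 3 proves the main estimate and its consequences. Section 4 contains the examples, and Section 5 concludes.

## 2. Preliminaries

We write $B(x,r)$ for the open Euclidean ball and $g$ for a standard Gaussian vector in $\mathbb R^d$. The letters $K,K_1,K_2$ denote absolute constants. The positive constants $c_d,C_d$ depend only on $d$ and may change from line to line.

**Definition 2.1.** Let $D$ be a convex subset of a Hilbert space, and let $A$ map $D$ into that space.

(1) $A$ is *pseudo-monotone* if, for all $x,y\in D$,
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0.$$

(2) The *direction* of $A$ is $u(x)=Ax/\|Ax\|$, with $u(x)=0$ if $Ax=0$.

(3) The *oscillation* of the direction at $x\in D$ is
$$\omega(x,r)=\sup\{\|u(y)-u(y')\|:\ y,y'\in D\cap B(x,r)\}.$$

Since the balls are open, $\omega(\cdot,r)$ is lower semicontinuous on $D$. Exchanging $x$ and $y$ in (1) shows that a pseudo-monotone mapping also satisfies

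$$\langle Ax,y-x\rangle>0\ \Longrightarrow\ \langle Ay,y-x\rangle>0. \tag{2.1}$$

Let $f\in BV(\mathbb R^d)$ be a probability density, and let $Df=\nu|Df|$ be the polar decomposition of its gradient. Put
$$V=|Df|(\mathbb R^d),\qquad V_\xi=\int|\langle\xi,\nu\rangle|\,d|Df|.$$
Then $\xi\mapsto V_\xi$ is a seminorm, and

$$V_\xi\le\|\xi\|V,\qquad \mathbb E\,V_{\sigma g}=\sqrt{2/\pi}\,\sigma V\le\sigma V. \tag{2.2}$$

**Lemma 2.2.** (see [2, Section 3.11]) *Let $\xi\neq0$.*

(1) *$\int|f(x+\xi)-f(x)|\,dx\le V_\xi$.*

(2) *If $E$ is measurable and $\{t:x+t\xi\in E\}$ has measure at most $k$ for almost every $x$, then $\int_Ef\le kV_\xi/2$.*

Both parts follow by slicing along lines parallel to $\xi$. For (2), an integrable function on a line is essentially bounded by half of its variation.

**Lemma 2.3.** *If $e,e'$ are unit vectors at angle $\theta$ and $t\ge0$, then*
$$\mathbb P\big(\langle e,g\rangle<0<\langle e',g\rangle\big)=\frac{\theta}{2\pi}\ge\frac{\|e-e'\|}{2\pi},\qquad \mathbb P\big(0\le\langle e,g\rangle\le t\big)\le\frac{t}{\sqrt{2\pi}}.$$

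This is immediate from the rotation invariance of $g$.

**Lemma 2.4.** [7] *If $C$ is closed and convex, $w\in C$ and $v$ is any vector, then $\|w-P_C(w-\lambda v)\|/\lambda$ is nonincreasing in $\lambda>0$.*

## 3. Main results

We work under the following assumptions.

**Condition 3.1.**

(1) $D\subset\mathbb R^d$ is convex with nonempty interior, and $A:D\to\mathbb R^d$ is pseudo-monotone.

(2) $X$ is a random point with a density $f\in BV(\mathbb R^d)$ that vanishes outside $D$.

No continuity, boundedness or measurability of $A$ is assumed. All auxiliary Gaussian vectors are independent of $X$ and of each other.

**Remark 3.2.** If $X$ is uniform on a convex body, then $V$ is its surface area divided by its volume. If $X$ is Gaussian with covariance $\sigma^2I$, then $V\le\sqrt d/\sigma$.

We first settle measurability by adapting the cone argument known for monotone mappings [18].

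**Lemma 3.3.** *Suppose that Condition 3.1(1) holds. Then $u$ is continuous outside a countable union of Lipschitz hypersurfaces. In particular, $u$ is Lebesgue measurable.*

*Proof.* Let $Z$ be the convex hull of the zeros of $A$. Pseudo-monotonicity gives $\langle Ax,x-z\rangle\ge0$ for all $x\in D$ and $z\in Z$, so $A$ vanishes on the interior of $Z$. The boundary of $Z$ is covered by countably many Lipschitz hypersurfaces. It remains to consider discontinuities outside $\overline Z$.

At such a point $u$ has two distinct unit cluster values $e,e'$, where the value at the point counts as a cluster value. Hence there are a rational vector $\xi$ and a rational $\varepsilon>0$ with
$$\langle e,\xi\rangle>\varepsilon,\qquad\langle e',\xi\rangle<-\varepsilon.$$
Let $E(\xi,\varepsilon)$ be the set of points having two such cluster values.

Suppose that $x,y\in E(\xi,\varepsilon)$ and $y-x=t(\xi+b)$, with $t>0$ and $\|b\|<\varepsilon$. Then there are $x'$ near $x$ and $y'$ near $y$ such that
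$$\langle Ax',y'-x'\rangle>0>\langle Ay',y'-x'\rangle,$$
contrary to (2.1). So the differences of points of $E(\xi,\varepsilon)$ avoid an open cone about $\xi$. This means that $E(\xi,\varepsilon)$ lies in a Lipschitz graph over $\xi^\perp$. $\square$

For $\xi\in\mathbb R^d$, define
$$N_\xi=\{x\in D:\ x+\xi\notin D\ \text{ or }\ \operatorname{sgn}\langle Ax,\xi\rangle\ne\operatorname{sgn}\langle A(x+\xi),\xi\rangle\},$$
where the sign takes the values $-1,0,1$.

**Lemma 3.4.** *Suppose that Condition 3.1 holds. Then $\mathbb P(X+h\in N_\xi)\le\frac32V_\xi$ for all $\xi,h\in\mathbb R^d$.*

*Proof.* We may assume $\xi\ne0$. On a line $x+\mathbb R\xi$, the parameters $t$ with $x+t\xi\in D$ form an interval. By pseudo-monotonicity and (2.1), $\operatorname{sgn}\langle A(x+t\xi),\xi\rangle$ is nondecreasing there. So this interval splits into at most three intervals of constant sign.

If $x+t\xi\in N_\xi$, then $t$ lies within distance $1$ of the right end of its own interval. Thus Lemma 2.2(2) applies with $k=3$ to $N_\xi$ and to each of its translates. $\square$

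The next lemma compares signs at two points whose difference need not be parallel to the tested vectors. Let $W(\xi,h)$ be the set of all $x$ such that $x,x+h\in D$ and
$$\langle Ax,\xi\rangle<0,\quad\langle Ax,\xi+h\rangle<0,\quad\langle A(x+h),\xi\rangle>0,\quad\langle A(x+h),\xi+h\rangle>0.$$

**Lemma 3.5.** *Suppose that Condition 3.1 holds. Then $\mathbb P(X\in W(\xi,h))\le7V_\xi+3V_h$.*

*Proof.* Put $\eta=\xi+h$. We may assume that $\xi$ and $\eta$ are nonzero, since otherwise the set is empty. Remove from $W(\xi,h)$ all points $x$ for which
$$x\in N_\eta,\quad x+h\in N_\xi,\quad x\in N_{-\xi},\quad\text{or}\quad x+h\in N_{-\eta}.$$
By Lemma 3.4, the removed part has probability at most $3V_\xi+3V_\eta$. Call the remainder $W'$.

Let $x\in W'$. The points $x+\eta=(x+h)+\xi$ and $x-\xi=(x+h)-\eta$ lie in $D$. Each inherits one sign from $x$ and one from $x+h$:
$$\langle A(x+\eta),\xi\rangle>0>\langle A(x+\eta),\eta\rangle,\qquad\langle A(x-\xi),\xi\rangle<0<\langle A(x-\xi),\eta\rangle.$$
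Subtracting gives $\langle A(x+\eta),h\rangle<0<\langle A(x-\xi),h\rangle$.

Suppose that both $x$ and $x+T\xi$ belong to $W'$, with $T\ge2$. Put $p=x+\eta$ and $q=(x+T\xi)-\xi$. Then $q-p=(T-2)\xi-h$, and the signs just found give
$$\langle Ap,q-p\rangle>0>\langle Aq,q-p\rangle.$$
This contradicts (2.1). Hence Lemma 2.2(2) applies to $W'$ with $k=2$, and $\mathbb P(X\in W')\le V_\xi$. The result follows from $V_\eta\le V_\xi+V_h$. $\square$

For $\tau>0$, let $O_\tau$ be the set of pairs $(z,\zeta)$ such that $z,z+\zeta\in D$ and
$$\langle u(z),u(z+\zeta)\rangle<0,\qquad|\langle u(z),\zeta\rangle|\le\tau,\qquad|\langle u(z+\zeta),\zeta\rangle|\le\tau.$$

**Lemma 3.6.** *Suppose that Condition 3.1 holds, and let $\zeta$ be distributed as $\tau g$. Then $\mathbb P((X,\zeta)\in O_\tau)\le K_1\tau V$.*

*Proof.* Let $\xi$ be an independent copy of $\zeta$. Fix a pair $(z,h)\in O_\tau$. If
$$\langle-u(z),\xi\rangle>\tau\quad\text{and}\quad\langle u(z+h),\xi\rangle>\tau,$$
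then $z\in W(\xi,h)$.

This event says that two standard normal variables with correlation in $[0,1]$ both exceed $1$. Its probability is a positive continuous function of the correlation, so it is at least an absolute constant $c_0>0$. By Fubini's theorem, Lemma 3.5 and (2.2),
$$c_0\,\mathbb P((X,\zeta)\in O_\tau)\le\mathbb P(X\in W(\xi,\zeta))\le10\,\tau V.\qquad\square$$

We can now prove the main estimate.

**Theorem 3.7.** *There is an absolute constant $K$ such that, whenever Condition 3.1 holds,*

$$\mathbb P\big(\omega(X,r)>\delta\big)\le K\,\frac{rV}{\delta^2}\qquad\text{for all }r,\delta>0. \tag{3.1}$$

*Proof.* Since $\omega\le2$, we may assume $\delta<2$. Put $\sigma=30r/\delta$ and $\tau=2\sigma$, so that $\sigma\ge15r$. Let $\xi$ be distributed as $\sigma g$.

Let $S$ be the set of pairs $(z,\xi)$ with the following two properties:

- $z\in D$, $Az\ne0$ and $-r<\langle u(z),\xi\rangle\le0$;
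- the vector $\zeta=-2\xi-2r\,u(z)$ satisfies $z\in N_\zeta$ or $(z,\zeta)\in O_\tau$.

Call a pair $(x,\xi)$ *exceptional* if $x\in N_\xi$ or $(x+\xi,\xi)\in S$. These sets are Lebesgue measurable, by Lemma 3.3 and because the substitutions involved preserve null sets. We proceed in three steps.

**Step 1.** We show that

$$\mathbb P\big((X,\xi)\text{ is exceptional}\big)\le K_2\sigma V. \tag{3.2}$$

By Lemma 3.4 and (2.2), $\mathbb P(X\in N_\xi)\le\frac32\sigma V$. By Lemma 2.2(1) and (2.2),
$$\mathbb P((X+\xi,\xi)\in S)\le\mathbb P((X,\xi)\in S)+\sigma V.$$

Fix $z$ with $e=u(z)\ne0$. The vector $\zeta=-2\xi-2re$ is Gaussian with mean $-2re$ and covariance $\tau^2I$. Its density with respect to the law of $\tau g$ is
$$\exp\Big(\frac{-2r\langle e,\zeta\rangle-2r^2}{\tau^2}\Big).$$
For $(z,\xi)\in S$ we have $\langle e,\zeta\rangle\ge-2r$, so this density is at most $\exp(2r^2/\tau^2)\le2$. Lemmas 3.4 and 3.6 therefore give
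$$\mathbb P((X,\xi)\in S)\le2\,\mathbb P(X\in N_{\tau g})+2\,\mathbb P((X,\tau g)\in O_\tau)\le(3+2K_1)\tau V.$$
Adding these bounds proves (3.2).

**Step 2.** Fix $x\in D$ with $\omega(x,r)>\delta$. Choose $y\in D$ with $\|y-x\|<r$ and $\|u(y)-u(x)\|>\delta/2$. We show that $(x,\xi)$ is exceptional whenever

$$\langle u(x),\xi\rangle\le-2r\|u(x)\|\quad\text{and}\quad\langle u(y),\xi\rangle\ge r\|u(y)\|. \tag{3.3}$$

Assume (3.3) and $x\notin N_\xi$. Then $z=x+\xi$ lies in $D$ and $\langle Az,\xi\rangle\le0$, with strict inequality if $u(x)\neq0$. Moreover,
$$\langle u(y),z-y\rangle\ge\|u(y)\|\,(r-\|x-y\|).$$
Hence $\langle Az,z-y\rangle\ge0$, with strict inequality if $u(y)\ne0$.

At least one of $u(x),u(y)$ is nonzero, so $e=u(z)$ is a unit vector. The inequalities above give

$$-r<\langle e,y-x\rangle\le\langle e,\xi\rangle\le0. \tag{3.4}$$

Put $\zeta=-2\xi-2re$. By (3.4), $-2r\le\langle e,\zeta\rangle<0$. If $z\in N_\zeta$, then $(z,\xi)\in S$ and we are done.

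Otherwise $z'=z+\zeta$ lies in $D$, and $e'=u(z')$ satisfies $\langle e',\zeta\rangle<0$. Now
$$z'-x=-\xi-2re=\tfrac12\zeta-re.$$
The first expression and (3.3) give $\langle u(x),z'-x\rangle\ge0$. By pseudo-monotonicity, $\langle e',z'-x\rangle\ge0$. The second expression then yields
$$2r\langle e,e'\rangle\le\langle e',\zeta\rangle<0.$$
Thus $\langle e,e'\rangle<0$, and both $|\langle e,\zeta\rangle|$ and $|\langle e',\zeta\rangle|$ are at most $2r\le\tau$. So $(z,\zeta)\in O_\tau$, and again $(z,\xi)\in S$.

**Step 3.** We estimate the probability of (3.3). If $u(x)$ and $u(y)$ are both nonzero, Lemma 2.3 shows that it is at least
$$\frac{\delta}{4\pi}-\frac{3r}{\sigma\sqrt{2\pi}}=\delta\Big(\frac1{4\pi}-\frac1{10\sqrt{2\pi}}\Big)\ge\frac\delta{30}.$$
If one of them vanishes, it is at least $\frac12-\frac{2r}{\sigma\sqrt{2\pi}}$, which also exceeds $\delta/30$.

By Step 2, for every $x$ with $\omega(x,r)>\delta$, the pair $(x,\xi)$ is exceptional with probability at least $\delta/30$. Integrating in $x$ and using (3.2), we obtain
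$$\frac\delta{30}\,\mathbb P(\omega(X,r)>\delta)\le K_2\sigma V=\frac{30K_2\,rV}{\delta}.$$
This is (3.1). $\square$

**Remark 3.8.** The theorem also holds for a set-valued pseudo-monotone mapping with nonempty values, if $\omega$ is formed from all its directions. Take any selection as $A$. The direction chosen at $y$ in Step 2 is used only in (3.3) and in the implication from $y$ to $z$, so it need not belong to that selection.

The first corollary expresses (3.1) in standard scales of regularity.

**Corollary 3.9.** *Suppose that Condition 3.1 holds, and let $1\le p<\infty$.*

(1) *With a constant $M_p$ depending only on $p$,*
$$\mathbb E\,\omega(X,r)^p\le M_p\begin{cases}(rV)^{p/2},&p<2,\\ rV\log\big(3+\frac1{rV}\big),&p=2,\\ rV,&p>2.\end{cases}$$

(2) *Let $0<\alpha<\frac12$ and $L\ge2$. There is $M_\alpha'$, depending only on $\alpha$, such that with probability at least $1-M'_\alpha/L^2$,*
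$$\|u(y)-u(X)\|\le L\,(V\|y-X\|)^\alpha\qquad\text{for all }y\in D.$$

(3) *If $D$ is bounded and open and $0<s<\min\{\frac12,\frac1p\}$, then $u\in W^{s,p}(D)$, with a bound independent of $A$. Hence the directions of all pseudo-monotone mappings on $D$ form a relatively compact subset of $L^p(D)$.*

*Proof.* (1) By (3.1), the expectation is at most $\int_0^2p\,\delta^{p-1}\min\{1,KrV/\delta^2\}\,d\delta$, which gives the three bounds.

(2) Put $r_k=2^{-k}/V$ for $k\ge0$. The probability that $\omega(X,r_k)>\frac L2\,2^{-k\alpha}$ for some $k$ is at most $4KL^{-2}\sum_k2^{-k(1-2\alpha)}$. Outside this event, the inequality holds whenever $r_{k+1}\le\|y-X\|<r_k$ for some $k$. For $\|y-X\|\ge r_0$ it follows from $L\ge2$.

(3) Let $X$ be uniform on $D$. If $x,x+h\in D$ and $h\neq0$, then $\|u(x+h)-u(x)\|\le\omega(x,2\|h\|)$. Therefore
$$\int_D\!\int_D\frac{\|u(x)-u(y)\|^p}{\|x-y\|^{d+sp}}\,dx\,dy\le|D|\int_{\|h\|\le\operatorname{diam}D}\frac{\mathbb E\,\omega(X,2\|h\|)^p}{\|h\|^{d+sp}}\,dh.$$
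By (1), the right side is bounded independently of $A$. The embedding $W^{s,p}(D)\subset L^p(D)$ is compact [6, Theorem 7.1]. $\square$

Next we return to the line search of [13, 17]. Since $VI(C,u)=VI(C,A)$, we may apply it to the direction.

**Rule 1**

**Initialization:** Choose $\gamma>0$ and $l,\mu\in(0,1)$. Let $w\in C$.

**Search:** Let $\lambda(w)$ be the first $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which
$$y=P_C(w-\lambda u(w))\quad\text{satisfies}\quad\lambda\langle u(w)-u(y),w-y\rangle\le\mu\|w-y\|^2.$$
Put $\lambda(w)=0$ if there is none.

We denote the residual at $w$ by $R(w)=\|w-P_C(w-\gamma u(w))\|/\gamma$.

**Corollary 3.10.** *Suppose that Condition 3.1 holds with $D=C$ closed. Then, for $\varepsilon>0$ and $0<t\le\gamma$,*
$$\mathbb P\big(R(X)\ge\varepsilon\ \text{ and }\ \lambda(X)<t\big)\le\frac{K\,tV}{l\mu^2\varepsilon^2}.$$
*In particular, if $C=\mathbb R^d$ and $X$ is Gaussian with any mean and covariance $\sigma^2I$, then*
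$$\mathbb P(\lambda(X)<t)\le\frac{K\,t\sqrt d}{l\mu^2\sigma}.$$
*Outer probability is meant if the event is not measurable.*

*Proof.* Suppose that $R(w)\ge\varepsilon$ and $\lambda(w)<t$. Then the trial value $\lambda\in[t,t/l)$ was rejected. For the corresponding $y$, Lemma 2.4 and the nonexpansiveness of $P_C$ give
$$\varepsilon\lambda\le\|w-y\|\le\lambda<t/l.$$
Rejection and the Cauchy–Schwarz inequality give $\|u(w)-u(y)\|>\mu\|w-y\|/\lambda\ge\mu\varepsilon$. Thus $\omega(w,t/l)>\mu\varepsilon$, and (3.1) applies.

If $C=\mathbb R^d$, then either $R(w)=1$, or $Aw=0$ and $\lambda(w)=\gamma$. The second estimate follows by Remark 3.2. $\square$

Because $K$ does not depend on $d$, the theorem passes to infinite dimensions. Let $H$ have an orthonormal basis $(e_i)$, and let $q_i,b_i>0$ satisfy
$$\sum_iq_i^2<\infty,\qquad\kappa^2:=\sum_i b_i^2/q_i^2<\infty.$$
Put $X=x_0+\sum_iq_ig_ie_i$, where $x_0\in H$ and the $g_i$ are independent standard normal variables. Define the linear operator $T$ by $Te_i=b_ie_i$. Let $\omega_T(x,r)$ be the diameter of the set
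$$\Big\{\frac{TAy}{\|TAy\|}:\ y=x+Ta,\ \|a\|<r,\ Ay\ne0\Big\},$$
taken to be $0$ if the set is empty.

**Corollary 3.11.** *If $A:H\to H$ is continuous and pseudo-monotone, then $\mathbb P(\omega_T(X,r)>\delta)\le K\kappa r/\delta^2$ for all $r,\delta>0$.*

*Proof.* Let $P_d$ be the projection onto $H_d=\operatorname{span}\{e_1,\dots,e_d\}$, and condition on $(g_i)_{i>d}$. Then $X=x'+TY$, where $x'$ is fixed and $Y\in H_d$ has independent Gaussian coordinates with variances $q_i^2/b_i^2$. The density of $Y$ has total variation
$$\mathbb E\Big(\sum_{i\le d}g_i^2b_i^2/q_i^2\Big)^{1/2}\le\kappa.$$

The mapping $a\mapsto P_dTA(x'+Ta)$ is pseudo-monotone on $H_d$. Let $E_d$ be the event that two of its nonzero values on $B(Y,r)$ have directions more than $\delta$ apart. Theorem 3.7 gives $\mathbb P(E_d)\le K\kappa r/\delta^2$.

If $\omega_T(X,r)>\delta$, then by continuity this is witnessed by two finitely supported vectors $a,a'$. So $E_d$ occurs for all large $d$, and Fatou's lemma completes the proof. $\square$

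For lower bounds we use normal fields of nested convex sets. Write points of $\mathbb R^d$, $d\ge2$, as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$.

**Lemma 3.12.** *Let $\psi(x,t)$ be a $C^1$ function on $\mathbb R^{d-1}\times\mathbb R$ such that $|\partial_t\psi|\le\frac12$ and $\psi(x,t)-\|x\|^2$ is concave in $x$. Let $t(x,y)$ be the unique solution of $y=t-\|x\|^2+\psi(x,t)$. Then*
$$A_\psi(x,y)=\big(2x-\nabla_x\psi(x,t(x,y)),\ 1\big)$$
*is continuous and pseudo-monotone. It is smooth if $\psi$ is smooth.*

*Proof.* The regularity follows from the implicit function theorem. The sets
$$G_s=\{(x,y):y\le s-\|x\|^2+\psi(x,s)\}$$
are convex and increase with $s$, and $A_\psi(p)$ is an outer normal to $G_{t(p)}$ at $p$. If $\langle A_\psi(p),q-p\rangle\ge0$, then $q$ is not interior to $G_{t(p)}$, so $t(q)\ge t(p)$. Hence $p\in G_{t(q)}$, which gives $\langle A_\psi(q),q-p\rangle\ge0$. $\square$

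Let $Q=(0,1)^d$. Consider all methods, possibly adaptive and randomized, that evaluate $A$ at $N$ points and return a function $\hat u$. Let $e_d(N)$ be the infimum over these methods of
$$\sup_A\ \mathbb E\int_Q\|\hat u-u\|,$$
where $A$ ranges over the nowhere vanishing pseudo-monotone mappings on $Q$.

**Theorem 3.13.** *For $d\ge2$ and $N\ge1$,*
$$c_dN^{-1/(d+1)}\le e_d(N)\le C_dN^{-1/(d+1)}.$$
*The upper bound is attained by independent uniform sampling. The lower bound holds already for smooth mappings.*

*Proof.* **Step 1.** We prove the upper bound. Sample $z_1,\dots,z_N$ independently and uniformly from $Q$. Call a unit vector $v$ *admissible at* $x\in Q$ if
$$\langle v,x-z_i\rangle\ge0\quad\text{whenever}\quad\langle Az_i,x-z_i\rangle>0.$$
The admissible vectors form a compact set, which contains $u(x)$ by pseudo-monotonicity. Let $\hat u(x)$ be its lexicographically least element.

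Put $\ell=N^{-1/(d+1)}$, and let $\beta(x)$ be the proportion of $\xi\in B(0,\ell)$ for which $x\in N_{-\xi}$. The uniform density on $Q$ has $V=2d$. So Lemma 3.4 and (2.2) give $\int_Q\beta\le3d\ell$.

Fix $x$ with $B(x,\ell)\subset Q$, and fix $\theta\in(0,1)$. Choose a $\frac14$-net $\{v_j\}$ of the unit sphere of $u(x)^\perp$ with at most $9^d$ elements, and put
$$S_j=\{\xi\in B(0,\ell):\ 0<\langle u(x),\xi\rangle<\theta\ell/4,\ \ \langle v_j,\xi\rangle<-\ell/2\}.$$
Each $S_j$ has volume at least $c_d\theta\,|B(0,\ell)|$.

Suppose that the angle $\varphi$ between $\hat u(x)$ and $u(x)$ exceeds $\theta$. Write $\hat u(x)=\cos\varphi\,u(x)+\sin\varphi\,v$, with $v\perp u(x)$ a unit vector, and choose $j$ with $\|v-v_j\|\le\frac14$. Every $\xi\in S_j$ has $\langle v,\xi\rangle<-\ell/4$, and hence $\langle\hat u(x),\xi\rangle<0$. This is clear for $\varphi\ge\pi/2$, and follows from $\tan\varphi>\theta$ otherwise.

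If also $x\notin N_{-\xi}$, then $\langle A(x-\xi),\xi\rangle>0$. By admissibility, such a point $x-\xi$ cannot have been sampled. Therefore
$$\mathbb P(\varphi>\theta)\le9^d\exp\big(-N|B(0,\ell)|\,(c_d\theta-\beta(x))_+\big).$$
Since $N\ell^d=1/\ell$, we obtain
$$\mathbb E\varphi\le\pi\int_0^1\mathbb P(\varphi>\theta)\,d\theta\le C_d(\beta(x)+\ell).$$
The remaining points of $Q$ have total volume at most $2d\ell$. Integration over $Q$ gives the upper bound.

**Step 2.** We prove the lower bound by the usual method of independent bumps [15], in the coordinates of Lemma 3.12. Fix a nonzero smooth $\chi$ with compact support in $(0,1)^d$, such that $|\partial_t\chi|\le\frac12$ and $D_x^2\chi\le2I$.

Divide the $(x,t)$-space into cells with side $a$ in each $x$-coordinate and side $a^2$ in $t$. Keep those whose images under the volume-preserving map $(x,t)\mapsto(x,t-\|x\|^2)$ lie in $Q$. For small $a$, their number is at least $\frac12a^{-(d+1)}$. Choose $a=c_dN^{-1/(d+1)}$ so that this is at least $2N$.

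Let $(x_j,t_j)$ be the lower corners of these cells, let $\epsilon_j\in\{0,1\}$ be independent fair bits, and put
$$\psi(x,t)=\sum_j\epsilon_j\,a^2\chi\Big(\frac{x-x_j}{a},\frac{t-t_j}{a^2}\Big).$$
By Lemma 3.12, $A_\psi$ is smooth and pseudo-monotone.

Since $\psi$ vanishes near the cell boundaries, the image of each cell under $(x,t)\mapsto(x,t-\|x\|^2+\psi)$ does not depend on the bits. On the $j$-th image, $A_\psi$ depends only on $\epsilon_j$. The two possible directions there differ in $L^1$ by at least $c_da\cdot a^{d+1}$.

Each evaluation reveals at most one bit. So at least half of the bits remain unrevealed, and these are still fair given all the observations. Each of them contributes at least $c_da^{d+2}$ to the expected error. The expected error is therefore at least $c_da$, and some choice of the bits attains this. $\square$

## 4. Examples

The examples in this section are exact. They show that the orders in Theorem 3.7 and the thresholds in Corollary 3.9(3) cannot be improved.

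**Example 4.1.** Let $Ax=\operatorname{sgn}(x_i)e_i$, where $e_1,\dots,e_d$ is the standard basis, $d\ge2$, and $i$ is the least index maximizing $|x_i|$. This is a selection of the subdifferential of the maximum norm, so it is monotone and hence pseudo-monotone.

Let $X$ be uniform on $(-1,1)^d$, so that $V=d$. The gap between the two largest of the numbers $|X_i|$ is less than $r$ with probability $1-(1-r)^d$. In that case $\omega(X,r)\ge\sqrt2$. Hence
$$\mathbb P(\omega(X,r)>1)\ge\tfrac12\,rV\qquad\text{for }0<r\le1/d.$$
So for $\delta=1$, estimate (3.1) is sharp up to an absolute factor in every dimension $d\ge2$.

Since $u$ jumps across pieces of hyperplanes, it does not belong to $W^{s,p}$ for $s>1/p$.

**Example 4.2.** Let $d=2$, let $\psi$ satisfy the assumptions of Lemma 3.12, and let $a>0$. Consider the phase $\phi=x/a+t(x,y)/a^2$. Since $\frac23\le\partial_yt\le2$, replacing $y$ by $y+a^2$ increases $\phi$ by some $\vartheta\in[\frac23,2]$. If $\phi\in[0,1]$ modulo $2\pi$, then

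$$|\cos(\phi+\vartheta)-\cos\phi|=2\sin\tfrac\vartheta2\,\sin\big(\phi+\tfrac\vartheta2\big)\ge2\sin^2\tfrac13>\tfrac15. \tag{4.1}$$

On a vertical segment of length $L\ge20a^2$, this condition on $\phi$ holds on a set of length at least $\frac L{6\pi}-\frac{a^2}2\ge\frac L{40}$.

Now take $\psi=\frac12a^2\sin(x/a+t/a^2)$ with $a\le\frac15$. For $0<x<1$, the vector $A_\psi$ has the form $(p,1)$ with $|p|\le3$. At the points covered by (4.1), the shift changes $p$ by more than $a/10$, and so changes the direction by more than $a/200$.

Given $0<\delta\le10^{-3}$ and $0<r\le\delta^2$, put $a=200\delta$ and $\rho=r/(2a^2)\le1$. The mapping $A(x,y)=A_\psi(x/\rho,y/\rho)$ is smooth and pseudo-monotone on $\mathbb R^2$. It has $\omega(\cdot,r)>\delta$ on at least one fortieth of the strip $(0,\rho)\times(0,1)$. For $X$ uniform on the unit square we have $V=4$, and
$$\mathbb P(\omega(X,r)>\delta)\ge\frac{\rho}{40}=c\,\frac{rV}{\delta^2}$$
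with an absolute constant $c>0$. Thus (3.1) is sharp jointly in $r$ and $\delta$.

**Example 4.3.** Let $b_k=2^{-k-1}$ for $k\ge1$. Choose $a_k\le2^{-k^2}$, with $1/a_k$ an integer, decreasing so fast that

$$2a_k^2\sum_{j<k}\frac{b_j}{a_j}+2\sum_{j>k}b_ja_j\le\frac{b_ka_k}{10}. \tag{4.2}$$

The function
$$\psi(x,t)=\sum_kb_ka_k^2\sin\Big(\frac x{a_k}+\frac t{a_k^2}\Big)$$
satisfies the assumptions of Lemma 3.12. The direction $u$ of $A_\psi$ is continuous, is $2\pi$-periodic in $y$, and tends uniformly to $(\pm1,0)$ as $x\to\pm\infty$. So $u$ is itself a uniformly continuous pseudo-monotone mapping of $\mathbb R^2$, as required in [13, Condition 3.1(2)].

Replace $y$ by $y+a_k^2$. At the points covered by (4.1) with $a=a_k$, the $k$-th term of $\partial_x\psi$ changes by more than $b_ka_k/5$. By (4.2), all the other terms together change by at most $b_ka_k/10$. Hence, for every bounded open rectangle $U$ and all large $k$,
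$$\int_U\|u(x,y+a_k^2)-u(x,y)\|\,dx\,dy\ge c(U)\,b_ka_k,$$
with $c(U)>0$.

For $s>\frac12$ we have $b_ka_k/(a_k^2)^s\to\infty$. Translations of a function in $W^{s,p}$ satisfy a local $L^1$ bound of order $\|h\|^s$. So $u$ belongs to no $W^{s,p}$ with $s>\frac12$ on any nonempty open set.

The same holds for every continuous positive multiple of $u$, because normalization is Lipschitz continuous away from the origin. Lipschitz mappings and monotone mappings are locally of bounded variation [1], and so lie locally in $W^{s,1}$ for all $s<1$. Therefore no such multiple is Lipschitz continuous or monotone on any nonempty open set. In particular, the class treated in [13] cannot be reduced to either classical case by continuous rescaling.

## 5. Conclusions

The direction of an arbitrary pseudo-monotone mapping on a convex subset of $\mathbb R^d$ has a square-root modulus of continuity in measure, with an absolute constant, and this modulus is optimal. The estimate takes the place of the bounded variation of monotone mappings. It gives sharp fractional Sobolev thresholds and a bound for the normalized Armijo rule at a random point.

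Two matters remain open. We do not know whether the logarithm at $p=2$ in Corollary 3.9(1) is necessary. Also, Corollary 3.10 concerns points with a density of bounded variation. The iterates of a deterministic method may concentrate on the exceptional set, so we claim no convergence rate for the algorithm of [13].
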